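# A Sharp Divergence Threshold for Exact Asynchronous Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous Gibbs sampling diverges on some Gaussian targets, and *exact asynchronous Gibbs* adds a Metropolis-Hastings test to prevent this. We ask whether the test can itself cause divergence. We study two workers that continue sampling while their messages are in transit, a setting in which the uncorrected algorithm is correct. For a Gaussian target of any dimension, we prove that the corrected algorithm has a stationary distribution if and only if the largest canonical correlation $\rho$ between the workers' blocks satisfies $2\rho^2(1+\rho)\le1$, that is, $\rho\le0.565\ldots$. Above this threshold only $t^{\alpha+o(1)}$ messages are accepted in $t$ rounds, where $\alpha(\alpha+1)\rho^2(1+\rho)=1$. We also give an obstruction to stationarity for general in-order networks. It applies to the normal model with unknown mean and precision, for every data set.

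## 1 Introduction

A Gibbs sampler can be distributed by giving each worker a block of variables, together with possibly outdated copies of the other blocks. Johnson et al. (2013) showed that the resulting process can diverge on Gaussian targets. De Sa et al. (2016) and Daskalakis et al. (2018) bounded its bias under Dobrushin's condition.

Terenin, Simpson and Draper (2020) proposed that each worker subject incoming values to a Metropolis-Hastings (MH) test. They call this *exact asynchronous Gibbs*, give a convergence theorem under a contraction assumption, and use the algorithm as the standard against which the uncorrected one is judged. Terenin and Xing (2017) extend the construction to other architectures.

The test was introduced to remove a failure. *Can it create one, on a target where the uncorrected algorithm works?*

There are reasons for caution. Updating interacting MH chains simultaneously can violate detailed balance (Foreman-Mackey et al., 2013). Łatuszyński et al. (2013) built a transient adaptive Gibbs sampler, using a heavy-tailed discrete target and a specially designed adaptation rule. These are the closest results we know of. Neither addresses the stability of exact asynchronous Gibbs.

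We show that the test causes divergence already for a bivariate normal with correlation $0.6$. For two workers communicating in rounds, we determine exactly which Gaussian targets are affected, including the critical case, and the exponent at which communication dies out.

## 2 Exact Asynchronous Gibbs with Two Workers

We use the following notation.

1. $\pi(x,y)$: the target density, with marginals $\pi_1,\pi_2$.
2. $w_1$: a worker with state $(x,b)$, where $b$ is its copy of $y$. It *redraws* by sampling $x\sim\pi(\cdot\mid b)$.
3. $w_2$: a worker with state $(a,y)$, where $a$ is its copy of $x$. It redraws by sampling $y\sim\pi(\cdot\mid a)$.

A message contains the sender's state. Each test therefore involves states $(x,b)$ and $(a,y)$, one from the message and one held by the receiver. In either direction, the rule of Terenin et al. (2020) accepts with probability $\min\{1,R\}$, where

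$$R=\frac{\pi(x,y)\,\pi(a,b)}{\pi(x,b)\,\pi(a,y)}.$$

On acceptance, $w_2$ sets $a\leftarrow x$, or $w_1$ sets $b\leftarrow y$.

**Algorithm 1 (Exact asynchronous Gibbs in rounds).** Fix $\omega\in(0,1]$. In each round both workers do the following, using independent randomness.

- (i) Redraw, and send the resulting state.
- (ii) While the message is in transit, redraw at least once more.
- (iii) With probability $\omega$, receive the other worker's message and test it. Otherwise that message is lost.

The copies $Z_t=(a_t,b_t)$ after round $t$ form a Markov chain. Let $r(z)$ be the probability that a delivered message is accepted when the copies equal $z$. Let $N_t$ count the messages accepted in the first $t$ rounds.

Without the test, $Z_t$ consists of two interleaved sequential Gibbs samplers (Gonzalez et al., 2011). For every Gaussian target, each worker's state after a redraw then converges to $\pi$. With the test, the behavior is as follows.

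**Theorem 2 (Sharp threshold).** *Let $\pi$ be a nondegenerate Gaussian of any dimension, with largest canonical correlation $\rho\in(0,1)$ between $x$ and $y$. Let $\rho_*\approx0.5652$ be the positive root of $2\rho_*^2(1+\rho_*)=1$. For every $\omega$ and every initial state, the following hold.*

*(a) If $\rho\le\rho_*$, then $Z_t$ converges in total variation to a unique stationary distribution. Its marginals have heavier tails than $\pi_1$ and $\pi_2$.*

*(b) If $\rho>\rho_*$, then $Z_t$ is null recurrent, and $|Z_t|\to\infty$ and $r(Z_t)\to0$ in probability. Neither worker converges: $\limsup_t\mathbb P(a_t\in A)\le1/2$ for every bounded set $A$, and likewise for $b_t$. Almost surely,*

$$\frac{\log N_t}{\log t}\longrightarrow\alpha=\sqrt{\frac14+\frac1{\rho^2(1+\rho)}}-\frac12<1.$$

*Proof.* Appendix A. ∎

The failure begins when two messages cross. Each passes its own test, but together they can place the copies at a pair $(a,b)$ to which $\pi$ gives very little weight. Each worker then rejects nearly everything the other sends. The threshold is where the mean duration of these stalls becomes infinite, as in the trap model of Bouchaud (1992).

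The proof studies the chain only at rounds with an acceptance. Single acceptances give a reversible operator with a spectral gap, and double acceptances give a compact perturbation on a suitable $L^p$ space. This bounds the tails of the invariant measure from above. A sequence of crossings with alternating signs gives a matching lower bound.

### 2.1 General schedules

Divergence does not depend on rounds. A *schedule* is a sequence of events indexed by $\mathbb Z$. In each event one worker redraws, or redraws and sends, or receives the oldest message in transit to it. Lost messages count as unsent. A *crossing* is a pair of messages, one from each worker, such that each worker sends its own, redraws, and only then receives the other.

**Assumption 3 (Network).** The schedule is a stationary random sequence and contains a crossing with positive probability. Finitely many messages are in transit at any time, each is eventually received, and both workers redraw infinitely often. Given the whole schedule and the past, draws and tests have their prescribed laws.

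A *stationary regime* is a run in which the schedule, the workers' states and the messages in transit are jointly stationary.

**Theorem 4 (Reversed interaction).** *Let $\pi(x,y)=g_1(x)g_2(y)e^{\chi xy}$ on a product of open intervals, with $\chi>0$ and $g_1,g_2$ positive and continuous. Under Assumption 3, the law of the copies in any stationary regime dominates the density*

$$c\,\pi_1(x)\,\pi_2(y)\exp(-\chi xy-C|x|-C|y|)\qquad\text{on }\{x>x_0,\ y<y_0\},\tag{1}$$

*for some $c,C>0$ and some point $(x_0,y_0)$ of the domain. If no such density is integrable, there is no stationary regime.*

*Proof.* Appendix B. ∎

## 3 Examples

### 3.1 Gaussian targets: exponential and near-singular covariance

Terenin et al. (2020) compare two 8-dimensional Gaussians, one benign and one difficult. Give the first four coordinates to $w_1$ and the rest to $w_2$. Algorithm 1 diverges on both.

| Target | $\rho$ | $\alpha$ |
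|---|---|---|
| $\Sigma_{ij}=e^{-\lvert i-j\rvert/2}$ | $e^{-1/2}$ | $0.894$ |
| $\Sigma^{-1}=\mathbf 1\mathbf 1^T+0.01\,I$ | $4/4.01$ | $0.368$ |

Their simulations use four workers and a different communication scheme, which Theorem 2 does not cover.

For a bivariate normal with unit conditional variances, (1) equals $\exp\{(\rho^2+\rho-1)v^2-O(v)\}$ near $(v,-v)$. Hence, for $\rho>(\sqrt5-1)/2\approx0.618$, no network satisfying Assumption 3 admits a stationary regime.

### 3.2 Normal model: unknown mean and precision

Take $n\ge1$ observations from $N(\mu,1/\tau)$ with sample mean $\bar d$, and independent normal and gamma priors. Give $\mu$ to $w_1$ and $\tau$ to $w_2$.

The ratio $R$ and the full conditional of $\tau$ depend on $\mu$ only through $x=(\mu-\bar d)^2$. Theorem 4 therefore applies with $y=-\tau$ and $\chi=n/2$. The marginals of $x$ and $y$ decay at most exponentially. For large $x$ and $\tau$, (1) is thus at least $\exp\{nx\tau/2-O(x+\tau)\}$, which is not integrable. There is no stationary regime for any data set, any hyperparameters, or any network satisfying Assumption 3.

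## 4 Discussion

The convergence proof of Terenin et al. (2020) uses a uniform one-step contraction in total variation, which these Gaussian targets do not satisfy. It also works with an operator that replaces the workers' joint law by the product of its marginals at every step. For Algorithm 1, that operator fixes $\pi_1\otimes\pi_2$ for every $\rho$, by Lemma 7(iii). It cannot detect the transition, which comes from dependence between the workers.

Disagreement between the corrected and uncorrected algorithms is therefore not always evidence against the uncorrected one. Here it is the corrected one that is wrong. Communicating less often does not restore stability, since neither $\rho_*$ nor $\alpha$ depends on $\omega$.

Our results concern two workers with block updates. The threshold is sharp for Algorithm 1, while for general schedules we give only a sufficient condition for failure. The results are also asymptotic: on a nearly independent posterior, long stalls may not appear in a run of practical length.

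## A Appendix: convergence analysis

We first show that the chain of accepted states is always geometrically ergodic. We then bound the tails of its invariant law from above and below, and finally restore the holding times. The constants $c,C>0$ may depend on $\pi$ and $\omega$, and may change between lines.

**Definition 5 (Preliminaries).** Algorithm 1 is equivariant under invertible affine maps within each block. By a singular value decomposition, we may take $x,y\in\mathbb R^d$ and

$$\pi(x,y)\propto\exp\{-\tfrac12|x|^2-\tfrac12|y|^2+x^T\Lambda y\},\qquad\Lambda=\operatorname{diag}(\rho_i),\quad\rho=\rho_1\ge\dots\ge\rho_d\ge0.$$

If the blocks have different sizes, we pad the smaller one with independent standard normal coordinates. These do not affect any test, and their copies remain tight, so all conclusions pass to the original chain. Redraws are now $x\sim N(\Lambda b,I)$ and $y\sim N(\Lambda a,I)$, and

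$$\log R=(x-a)^T\Lambda(y-b).$$

Put $\Pi=\pi_1\otimes\pi_2$ and $L=\pi/\Pi$. For $z=(a,b)$, write $p=(a+b)/2$ and $n=(a-b)/2$. Define $p',n'$ from $z'=(x,y)$ in the same way. Then

$$\Pi(z)\propto e^{-\sum_i(1-\rho_i^2)(p_i^2+n_i^2)},\qquad L(z)\propto e^{\sum_i[\rho_i(1-\rho_i)p_i^2-\rho_i(1+\rho_i)n_i^2]}.\tag{2}$$

Finally, define the positive continuous functions

$$f_z(x,y)=\pi(x\mid b)\pi(y\mid a)\min\{1,R\},\quad k_1(z,x)=\int f_z\,dy,\quad k_2(z,y)=\int f_z\,dx.$$

Thus $r(z)=\iint f_z$. Set $\nu=r\Pi$, which we regard both as a density and as a finite measure.

**Result 6 (Standard Markov chain theory).**

*(i) Let $Q$ be a Markov kernel on Euclidean space, some power of which dominates a kernel with a positive continuous density. Suppose $\int|z'|^2Q(z,dz')\le c_0|z|^2+C$ with $c_0<1$. Then $Q$ is positive Harris recurrent, and its invariant law $\eta$ satisfies*

$$\|Q^j(z,\cdot)-\eta\|_{TV}\le C(1+|z|^2)e^{-cj}.$$

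*Ergodic averages of $\eta$-integrable functions converge almost surely from every start. If $Q$ is reversible, it has norm less than one on the mean-zero functions in $L^2(\eta)$.*

*(ii) An aperiodic Harris recurrent kernel $P$ has a $\sigma$-finite invariant measure, unique up to scale. For any two initial laws, $\|\mu P^t-\mu'P^t\|_{TV}\to0$.*

*Proof.* For (i), see Meyn and Tweedie (1993, Chapters 15–17) and Roberts and Rosenthal (1997); the last claim is also in Gallegos-Herrada et al. (2023, Theorem 1). For (ii), see Meyn and Tweedie (1993, Chapters 10 and 18). ∎

**Lemma 7 (Acceptance probability).**

- *(i) $k_1(z,x)\le L(z)\pi_1(x)$ and $r\le L$.*
- *(ii) $r(z)\ge c\exp\{-\sum_i\rho_i(1+\rho_i)n_i^2\}$.*
- *(iii) $\Pi(a,b)\,k_1((a,b),x)$ is symmetric in $a$ and $x$. The analogous statement holds for $k_2$.*

*Proof.* For any target,

$$f_z(x,y)=\min\{\pi(x\mid b)\pi(y\mid a),\ L(z)\pi(x,y)\}.$$

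This gives (i). Multiplying by $\Pi(z)$ gives $\min\{\pi(x,b)\pi(a,y),\pi(a,b)\pi(x,y)\}$, which proves (iii).

For (ii), let $\xi=\frac12[(x-a)-(y-b)]$. Then $\min\{1,R\}\ge\exp(-\sum_i\rho_i\xi_i^2)$. The $\xi_i$ are independent $N(-(1+\rho_i)n_i,\frac12)$ variables, and

$$\mathbb E\,e^{-\rho_i\xi_i^2}=(1+\rho_i)^{-1/2}e^{-\rho_i(1+\rho_i)n_i^2}.\qquad∎$$

We now pass to the chain of accepted states, a standard device for MH algorithms (Douc and Robert, 2011). The two tests in a round use different draws, so they are independent given $Z_t$. At least one message is accepted with probability $q=\omega r(2-\omega r)\in[\omega r,2r]$. The kernel of $Z_t$ is

$$P=(1-q)I+qJ,\qquad J=hM+(1-h)D,\qquad h=\frac{2(1-\omega r)}{2-\omega r}\in[0,1).$$

Here $M$ picks one copy by a fair coin and replaces it by a draw from $k_1/r$ or $k_2/r$ respectively, and $D$ replaces both independently. By Lemma 7(iii), $M$ is $\nu$-reversible. The kernel $T=(1-h)D$ has a density satisfying

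$$\frac{\omega^2}{2}\,\frac{k_1(z,x)k_2(z,y)}{r(z)}\le T(z,z')\le\frac{k_1(z,x)k_2(z,y)}{r(z)}.\tag{3}$$

**Lemma 8 (Accepted states).** *Both $J$ and $M$ satisfy the hypotheses of Result 6(i). Let $\eta$ be the invariant law of $J$. Then $P$ is aperiodic and Harris recurrent, with invariant measure $m=\eta/q$.*

*Proof.* Write $f_z\propto e^{-F}$ with $F=\max\{F_0,F_0-\log R\}$ and $F_0=\frac12|x-\Lambda b|^2+\frac12|y-\Lambda a|^2$. Both branches are $(1-\rho)$-strongly convex in $(x,y)$, so $F$ is too. Its minimizer $\zeta=(x,y)$ is a critical point of $F_0-s\log R$ for some $s\in[0,1]$. Hence

$$x=(1-s)\Lambda b+s\Lambda y,\qquad y=(1-s)\Lambda a+s\Lambda x.$$

It follows that $|\zeta|\le(1-s)\rho|z|+s\rho|\zeta|$, and so $|\zeta|\le\rho|z|$.

For $\xi\sim f_z/r$, integration by parts gives

$$2d=\mathbb E[(\xi-\zeta)\cdot\nabla F(\xi)]\ge(1-\rho)\,\mathbb E|\xi-\zeta|^2.$$

Thus $\mathbb E|\xi|^2\le(\rho|z|+C)^2\le\rho|z|^2+C'$. The second moment after one step is $\mathbb E|\xi|^2$ under $D$, and $\frac12|z|^2+\frac12\mathbb E|\xi|^2$ under $M$. The drift condition follows with $c_0=(1+\rho)/2$. Both $J$ and $M^2$ dominate positive continuous densities.

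Since $q>0$, the chain $P$ visits the same sequence of states as $J$, so it is Harris recurrent. It is aperiodic because $P\ge qT$. Finally, $mP=(1-q)m+\eta J=m$. ∎

The question is now whether $\eta(1/r)$ is finite. Put $\bar\rho=\max\{\rho,\rho_*\}$, and define $\kappa>0$ and $\lambda$ by

$$\kappa(\kappa+\bar\rho)(1+\bar\rho)=1,\qquad\lambda=\frac1{1+\kappa+\bar\rho}.\tag{4}$$

Then $\kappa=\rho_*$ if $\rho\le\rho_*$, and $\kappa=\alpha\rho$ otherwise. As $\bar\rho$ increases to $1$, $\kappa$ decreases to $(\sqrt3-1)/2$. Also $\kappa+\bar\rho>1$, since otherwise the product in (4) would be at most $1-\bar\rho^2$. Therefore

$$0.36<\kappa<0.57,\qquad0.38<\lambda<0.5.\tag{5}$$

**Lemma 9 (Two quadratic forms).** *For $\sigma\in[0,\bar\rho]$ and $\theta=\lambda\sigma$, define forms in scalar variables by*

$$\begin{aligned}G^+_\sigma(p,p')&=(p'-\sigma p)^2+2\theta(1-\sigma)p(p'-p)-\theta^2(p'-p)^2+\kappa(1-\sigma^2)(p^2-p'^2),\\G^-_\sigma(n,n')&=(n'+\sigma n)^2-2\theta(1+\sigma)n(n'-n)-\theta^2(n'-n)^2+(1+\sigma)[(\kappa-\sigma)n^2-\kappa n'^2].\end{aligned}$$

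*All are positive definite except $G^-_{\bar\rho}$, which is a positive multiple of $(n+\gamma n')^2$ for some $\gamma\in(0,1)$. Moreover,*

$$(1-\bar\rho\gamma)^2+(1+\bar\rho)\gamma^2=\kappa(1+\bar\rho)(1-\gamma^2).\tag{6}$$

*Proof.* With $u=(1-\sigma)p$ and $\delta=p'-p$,

$$G^+_\sigma=u^2+2[1+\theta-\kappa(1+\sigma)]u\delta+[1-\theta^2-\kappa(1-\sigma^2)]\delta^2.$$

Its determinant in $(u,\delta)$ is

$$(1-\kappa)[\kappa+2(\kappa-\lambda)\sigma]+[\kappa-\lambda^2-(\kappa-\lambda)^2]\sigma^2.$$

By (5), $-0.14<\kappa-\lambda<0.19$, and both brackets are positive.

With $\delta=n'-n$ and $\psi=1-\kappa-\theta$,

$$G^-_\sigma=(1+\sigma)(n+\psi\delta)^2+\Delta(\sigma)\delta^2,\qquad\Delta(\sigma)=1-\theta^2-(1+\sigma)(\kappa+\psi^2).$$

Differentiating in $\sigma$ gives

$$\Delta'=\lambda^2-\kappa-(\psi-\lambda)^2+2\theta(\psi-\lambda).$$

If $\psi\le\lambda$, then $\Delta'\le\lambda^2-\kappa<0$. Otherwise $\theta<1-\kappa-\lambda<0.26$, and $\Delta'\le\lambda^2-\kappa+\theta^2<0$. So $\Delta$ is strictly decreasing.

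Now take $\sigma=\bar\rho$. By (4), $(1+\bar\rho)(1-\kappa)(1+\kappa+\bar\rho)=\bar\rho(2+\bar\rho)$. This gives $\psi=(1-\kappa)/(2+\bar\rho)\in(0,\frac12)$ and $\theta=(1+\bar\rho)\psi$. Hence

$$\Delta(\bar\rho)=1-\frac{(1+\bar\rho)[1+\kappa(\kappa+\bar\rho)]}{2+\bar\rho}=0.$$

This proves the claims about definiteness, with $\gamma=\psi/(1-\psi)$. At $(n,n')=(-\gamma,1)$ we have $\theta\delta=(1+\bar\rho)\gamma$, and the identity $G^-_{\bar\rho}(-\gamma,1)=0$ becomes (6). ∎

**Lemma 10 (Double acceptances).** *The kernel $K(z,z')=\nu(z)^\kappa\,T(z,z')\,\nu(z')^{-\kappa}$ satisfies*

$$K(z,z')\le\frac C{1+|z|}\exp\{-c|z+\gamma z'|^2-c|p|^2\}.$$

*Proof.* By (2) and Lemma 7(ii), for each fixed $\beta\ge\kappa$,

$$\nu(z)^\kappa r(z)^{-\beta}\le C\exp\Big\{-\sum_i\big[\kappa(1-\rho_i^2)p_i^2+(1+\rho_i)(\kappa-\beta\rho_i)n_i^2\big]\Big\},\tag{7}$$

$$\nu(z')^{-\kappa}\le C\exp\Big\{\kappa\sum_i\big[(1-\rho_i^2)p_i'^2+(1+\rho_i)n_i'^2\big]\Big\}.\tag{8}$$

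For $\xi\sim N(\mu,s^2)$, we have

$$\mathbb E\min\{1,e^\xi\}\le C(1+s)^{-1}e^{\lambda\mu+\lambda^2s^2/2}.$$

To see this, tilt by $e^{\lambda\xi}$. What remains is the expectation of the bounded integrable function $\min\{e^{-\lambda\xi},e^{(1-\lambda)\xi}\}$ under a Gaussian of variance $s^2$.

Apply this to $k_1$, where $\log R$ has mean $(x-a)^T\Lambda(\Lambda a-b)$ and standard deviation $|\Lambda(x-a)|$. Apply it symmetrically to $k_2$. In the coordinates $p,n,p',n'$, the resulting exponents supply the first three terms of each form in Lemma 9. The last terms come from (7) with $\beta=1$ and from (8). By (3),

$$K(z,z')\le\frac{Ce^{-G}}{1+|\Lambda(x-a)|},\qquad G=\sum_i\big[G^+_{\rho_i}(p_i,p_i')+G^-_{\rho_i}(n_i,n_i')\big].$$

By Lemma 9, $C\sqrt G$ bounds $|p|$, $|p'|$, $|n+\gamma n'|$, and every $|n_i|$ with $\rho_i<\bar\rho$. For the remaining $i$, we have $\rho_i=\bar\rho>0$ and

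$$(1+\gamma)n_i=(n_i+\gamma n_i')-\gamma(x_i-a_i)+\gamma(p_i'-p_i).$$

Hence $1+|z|\le C(1+|\Lambda(x-a)|)(1+\sqrt G)$. Also $G\ge c(|z+\gamma z'|^2+|p|^2)$. The claim follows from $(1+\sqrt G)e^{-G}\le Ce^{-G/2}$. ∎

Let $\mathcal G$ be the class of nonnegative functions bounded by $C\nu^{-\kappa}e^{-c|z|^2}$ for some $c,C>0$. The next proof splits a kernel into a strict contraction and a compact part. This is a classical method; see Atchadé and Perron (2007) for its use with MH kernels.

**Proposition 11 (Upper tail bound).** *Every function in $\mathcal G$ is $\eta$-integrable. In particular, $\eta(r^{-\beta})<\infty$ whenever $0<\beta<\kappa/\rho$.*

*Proof.* We work on $L^{1/\kappa}(\nu)$, with $\nu$ normalized to be a probability measure.

First, $hM$ has norm less than one. Let $\|f\|_2=1$, let $f_0$ be the mean-zero part of $f$, and let $c_0<1$ be the norm of $M$ on mean-zero functions. Then

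$$\|hMf\|_2\le\min\Big\{\sqrt{1-(1-c_0^2)\|f_0\|_2^2},\ \|h\|_2+\|f_0\|_2\Big\}.$$

Since $\|h\|_2<1$, the right side is bounded away from one. On $L^1$ and $L^\infty$, the norm of $hM$ is at most one. Riesz-Thorin interpolation gives the claim on $L^{1/\kappa}$.

Second, $T$ is compact. The isometry $f\mapsto\nu^\kappa f$ turns it into the integral operator $K$ on $L^{1/\kappa}(dz)$. By Lemma 10 and Schur's test, the part with $|z|>\ell$ has norm $O(1/\ell)$. The remaining part satisfies

$$\int_{|z|\le\ell}\|K(z,\cdot)\|_{1/(1-\kappa)}^{1/\kappa}\,dz<\infty,$$

so it is a Hille-Tamarkin operator and is compact. Thus $T$ is a norm limit of compact operators.

It follows that $I-J=(I-hM)-T$ is Fredholm of index zero. It annihilates constants, so its adjoint annihilates some nonzero $g\in L^{1/(1-\kappa)}(\nu)$. Then $g\nu$ is a nonzero finite signed $J$-invariant measure. Since $J^j(z,\cdot)\to\eta$ for every $z$, this measure is a multiple of $\eta$. By Hölder's inequality, $\eta$ integrates every function in $L^{1/\kappa}(\nu)$, and this space contains $\mathcal G$.

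By (7), $r^{-\beta}\in\mathcal G$ for $\kappa\le\beta<\kappa/\rho$. Smaller $\beta$ follow because $r\le1$. ∎

**Lemma 12 (Critical case).** *If $\rho=\rho_*$, then $\eta(1/r)<\infty$.*

*Proof.* Here $\kappa=\rho>1/2$. For a small $\varepsilon>0$, let $\Gamma=\{|p|\le\varepsilon|n|\}$ and $V=\nu^{-\kappa}1_\Gamma$. By (7), $r^{-1}1_{\Gamma^c}\in\mathcal G$ and $r^{-1}1_\Gamma\le CV$. It suffices to show $\eta(V)<\infty$.

Lemma 10 gives $TV\le C(1+|z|)^{-1}e^{-c|p|^2}\nu^{-\kappa}$. This is at most $V/2$ plus a function in $\mathcal G$.

Next we show $MV\in\mathcal G$. By symmetry it suffices to consider a move from $z=(a,b)$ to $z'=(x,b)$. Reversibility gives

$$\nu(z)^\kappa\,\frac{k_1(z,x)}{r(z)}\,\nu(z')^{-\kappa}=\Big(\frac{k_1(z,x)}{r(z)}\Big)^{1-\kappa}\Big(\frac{k_1(z',a)}{r(z')}\Big)^\kappa.$$

By (2) and Lemma 7, this is at most $C\exp\{-\sum_i(1-\rho_i)Q_i\}$, where

$$Q_i=(1-\kappa)\Big[\tfrac{1+\rho_i}2x_i^2-\tfrac{\rho_i}4(a_i+b_i)^2\Big]+\kappa\Big[\tfrac{1+\rho_i}2a_i^2-\tfrac{\rho_i}4(x_i+b_i)^2\Big].$$

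On the subspace $b=-x$, the inequalities $(a_i-x_i)^2\le2a_i^2+2x_i^2$ and $\kappa>1/2$ give $Q_i\ge\frac{1-\kappa}2x_i^2+\frac\kappa2a_i^2$. By continuity and homogeneity, for small $\varepsilon$,

$$\sum_i(1-\rho_i)Q_i\ge c(|z|^2+|x|^2)\qquad\text{whenever }z'\in\Gamma.$$

Integrating over $x$ proves $MV\in\mathcal G$.

Thus $JV\le V/2+g$ with $g\in\mathcal G$. Iterating this inequality and using invariance, for all $j$ and $\ell$,

$$\eta(V\wedge\ell)\le\eta\big((2^{-j}V)\wedge\ell\big)+2\eta(g).$$

Let $j\to\infty$, and then $\ell\to\infty$. ∎

**Proposition 13 (Lower tail bounds).** *Let $B(u,v)$ be the unit ball about $(ue_1,ve_1)$.*

*(i) For fixed $\delta>0$, as $v\to\infty$,*

$$m(B(v,-\delta v))\ge\exp\big\{-\big[\tfrac12(1-\rho^2)(1+\delta^2)-\rho\delta\big]v^2-O(v)\big\}.$$

*(ii) If $\rho>\rho_*$, then $\eta(q\le\varepsilon)\ge\varepsilon^{\alpha+o(1)}$ as $\varepsilon\to0$.*

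*Proof.* Restrict the integral defining $k_1$ to $|y-b|\le1$, where $\log R\ge-|x-a|$. Treat $k_2$ symmetrically. By (3) and $r\le L$,

$$T(z,z')\ge\frac{e^{-C(1+|z|+|z'|)}}{L(z)}\exp\Big\{-\tfrac12\big(|x-\Lambda b|^2+|y-\Lambda a|^2+|b-\Lambda a|^2+|a-\Lambda b|^2\big)\Big\}.\tag{9}$$

We have $\eta\ge\eta T$, so $\eta$ charges every open set.

For (i), integrate (9) over $z\in B(0,0)$. This gives $\eta(B(v,-\delta v))\ge\exp\{-\frac12(1+\delta^2)v^2-O(v)\}$. Now use $m\ge\eta/(2L)$ and (2).

For (ii), write $B_v=B(v,-v)$ and take $z\in B_{-\gamma v}$, $z'\in B_v$. By (9), (2) and (6), for $|v|\ge1$,

$$\frac{\eta(B_v)}{\eta(B_{-\gamma v})}\ge e^{-[(1-\rho\gamma)^2+(1+\rho)\gamma^2]v^2-C|v|}=e^{-\kappa(1+\rho)(1-\gamma^2)v^2-C|v|}.$$

Iterate until the index lies in $[-1,1]$, where the masses of the balls are bounded below. Summing the geometric series gives

$$\eta(B_v)\ge e^{-\kappa(1+\rho)v^2-O(|v|)}.$$

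On $B_v$ we have $q\le2L\le e^{-\rho(1+\rho)v^2+O(|v|)}$. Since $\kappa/\rho=\alpha$, the claim follows. ∎

**Proof of Theorem 2.**

*Part (a).* If $\rho<\rho_*$, then $\kappa/\rho>1$, and Proposition 11 gives $\eta(1/r)<\infty$. Lemma 12 covers $\rho=\rho_*$. So $m$ is finite, and Result 6(ii) gives uniqueness and convergence.

For small $\delta$, the bracket in Proposition 13(i) is less than $(1-\rho^2)/2$, the Gaussian tail exponent of the first coordinate under $\pi_1$. So the stationary law of $a$ has a heavier tail than $\pi_1$. The same holds for $b$ by symmetry.

*Part (b): null recurrence.* Proposition 13(ii) gives $m(q\le\varepsilon)\ge\varepsilon^{\alpha-1+o(1)}\to\infty$, so $m$ is infinite.

Let $m(A)<\infty$. If the chain starts from $m$ conditioned on a set $A'$ of finite measure, then $\mathbb P(Z_t\in A)\le m(A)/m(A')$ for all $t$. Since $m(A')$ can be arbitrarily large, Result 6(ii) gives $\mathbb P(Z_t\in A)\to0$ from every start. This applies to $A=\{r\ge\varepsilon\}$, and every bounded set lies in such a set.

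Exchanging $a$ and $b$ commutes with $P$. By Result 6(ii), $\mathbb P(a_t\in A)-\mathbb P(b_t\in A)\to0$. For bounded $A$, the sum of these probabilities is at most $1+\mathbb P(Z_t\in A\times A)=1+o(1)$. This gives the bound $1/2$.

*Part (b): the exponent.* Let $Y_0,Y_1,\dots$ be the chain with kernel $J$. Given this chain, the holding times $\tau_i$ are independent and geometric with means $1/q(Y_i)$. Put $S_j=\sum_{i<j}\tau_i$.

Let $0<\beta<\alpha$. Then $\mathbb E[\tau_i^\beta\mid Y_i]\le q(Y_i)^{-\beta}$, which is $\eta$-integrable by Proposition 11. The ergodic theorem for the positive Harris chain $(Y_i,\tau_i)$ gives, almost surely,

$$S_j^\beta\le\sum_{i<j}\tau_i^\beta=O(j).$$

Now let $\beta>\alpha$ and $A_j=\{q\le j^{-1/\beta}\}$. For every sufficiently small $\delta>0$, Proposition 13(ii) gives $\eta(A_j)\ge j^{-1+3\delta}$ for large $j$. Observe $Y_i$ at the positive multiples of $\lceil j^\delta\rceil$ below $j$. The drift condition gives $\sup_i\mathbb E|Y_i|^2<\infty$. By Result 6(i), the joint law of these observations is within $O(je^{-cj^\delta})$ in total variation of independent draws from $\eta$.

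So the chain misses $A_j$ before step $j$ with probability at most $e^{-j^\delta}+O(je^{-cj^\delta})$. At its first visit, the holding time is at most $j^{1/\beta-\delta}$ with probability at most $j^{-\delta}$. Borel-Cantelli along powers of two, together with monotonicity of $S_j$, gives $\liminf\log S_j/\log j\ge1/\beta-\delta$.

Letting $\beta\to\alpha$ from each side and $\delta\to0$, we obtain $\log S_j/\log j\to1/\alpha$ almost surely. Since $j\le N_t\le2j$ for $S_j\le t<S_{j+1}$, the claim follows. ∎

## B Appendix: details for general schedules

We prove Theorem 4 by forcing one crossing and counting the time spent in the stall that follows. Here $\log R=\chi(x-a)(y-b)$, and the bound $r\le L$ of Lemma 7(i) still holds. The normalizer $\int g_1(x)e^{\chi xb}dx$ is convex in $b$ and finite almost everywhere on an open interval, hence continuous there. The same holds for the other full conditional.

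**A fixed pattern.** Suppose a stationary regime exists. By stationarity and countable additivity, there are an integer $\ell$, nondegenerate compact intervals $K_1=[x_-,x_+]$ and $K_2=[y_-,y_+]$ in the domain, and an event $E$ of positive probability on which:

- all values held or in transit at time $0$ lie in $K_1$ or $K_2$, as appropriate;
- the numbers of messages in transit at time $0$ and the events $1,\dots,\ell$ follow one fixed pattern, which contains a complete crossing;
- at time $\ell$, each worker's own block, and each of its messages in transit, was drawn after that worker received its crossing message.

The event $E$ depends only on the schedule and the state at time $0$. Choose $\delta>0$ so that $(x_--\delta,\,y_++\delta)$ lies in the domain. Let $X$ and $Y$ be the newly drawn values sent in the crossing.

**Forcing a stall.** Consider an auxiliary run with the same randomness, in which each worker accepts its crossing message and rejects all later ones, whatever the tests return. Impose these conditions on it up to time $\ell$.

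1. The draws of $w_1$ before $X$ lie in $K_1$, and those of $w_2$ before $Y$ lie in $K_2$.
2. $X>x_+$ and $Y<y_-$.
3. Later draws of $w_1$ are below $x_--\delta$, and later draws of $w_2$ are above $y_++\delta$.
4. Every test that a worker performs after receiving its crossing message returns a rejection.

Messages arrive in order, so under condition 1 each copy stays in its compact interval until the crossing message arrives. Neither worker hears of $X$, $Y$ or any later draw of the other before sending its own crossing message. Hence, given $E$, the joint subdensity of $(X,Y)$ on condition 1 is at least

$$c\,g_1(x)g_2(y)e^{-C|x|-C|y|}.\tag{10}$$

Under conditions 1 and 2, we have $a\ge x_-$ and $b\le y_+$ throughout. Each full conditional is stochastically increasing in the conditioning value. So each requirement in condition 3 has probability bounded below, uniformly in $(X,Y)$.

Each worker redraws between sending and receiving. Under conditions 1–3, the two factors of $(x-a)(y-b)$ therefore have the same sign in each crossing test, and both tests accept with certainty. In every subsequent test up to time $\ell$, we have $x-a<-\delta$ and $y-b>\delta$. Such a test rejects with probability at least $1-e^{-\chi\delta^2}$. Given conditions 1 and 2 and the values $(X,Y)$, conditions 3 and 4 thus hold with probability at least a constant $c_1>0$.

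Every test after time $\ell$ in the auxiliary run uses independent draws from $\pi(\cdot\mid Y)$ and $\pi(\cdot\mid X)$. Without conditioning on 3 and 4, it returns an acceptance with probability $r(X,Y)$. By a union bound, with conditional probability at least $c_1-jr(X,Y)$, conditions 3 and 4 hold and no test in the next $j$ events accepts. On this event the true and auxiliary runs agree through time $\ell+j$. The copies then equal $(X,Y)$, and the most recent acceptance occurred in $[1,\ell]$.

**Counting time.** Shift each of these events back by $\ell+j$. The $j$th shifted event requires the most recent acceptance as of time $0$ to lie in $[1-\ell-j,\,-j]$. Each outcome therefore belongs to at most $\ell$ of them. By stationarity and (10), for measurable $A\subset\{x>x_+,\ y<y_-\}$,

$$\ell\,\mathbb P(Z_0\in A)\ge c\,\mathbb P(E)\int_Ag_1(x)g_2(y)e^{-C|x|-C|y|}\sum_{j\ge0}\big(c_1-jr(x,y)\big)_+\,dx\,dy.$$

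The sum is at least $c_1^2/(2r)\ge c_1^2/(2L)$. Finally, $g_1g_2/L=\pi_1\pi_2e^{-\chi xy}$, which gives (1) with $(x_0,y_0)=(x_+,y_-)$. ∎
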